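# Minimax Rates and a Smoothness Threshold for Slice-wise Wasserstein Regression on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Slice-wise Wasserstein regression fits a quantile function in every direction and recovers a multivariate density by inverting the Radon transform. We determine how accurately this density can be estimated. The responses are fully observed, and both the responses and the target are assumed to be $C^k$ densities on the unit ball of $\mathbb R^p$, bounded away from zero, with integers $p,k\ge2$. For global regression, the minimax rate at the center is $n^{-1/2}$ if $2k\ge p$, $n^{-1/2}\log n$ if $2k=p-1$, and $n^{-k/(p-1)}$ if $2k<p-1$. The same rates hold in the supremum norm over the whole ball, exactly in the first case and up to logarithmic factors in the others. Root-$n$ estimation is therefore possible if and only if $2k\ge p$. The previously stated bound was $n^{-2(k-p)/(7k)}$ for $k\ge p+1$. The slow rates arise because slice-wise averaging can focus a small oscillation of the responses onto a point. We obtain the corresponding results for local linear regression.

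## 1 Introduction

When the responses in a regression problem are multivariate distributions, the fit is usually displayed and interpreted as a density. Error bounds in a transport metric say little about the height of a fitted mode, so pointwise and uniform bounds are of particular interest.

For univariate distributions, Fréchet regression in the Wasserstein metric amounts to averaging quantile functions (Petersen and Müller, 2019), and root-$n$ inference for the fitted density is available (Petersen et al., 2021). Minimax rates for the barycenter in Wasserstein loss were studied by Bigot et al. (2018). Bourarach et al. (2026) recently found their exact dependence on the number of observations per distribution.

For multivariate distributions, Bonneel et al. (2015) proposed averaging the quantile functions of all one-dimensional projections and then inverting the Radon transform. Chen, Zhou and Müller (2023), henceforth CZM, developed this into slice-wise Wasserstein (SWW) regression. They consider $C^k$ densities in dimension $p$ and assume that the population fit is the transform of such a density. For $k\ge p+1$, their Corollaries 6.1 and D.1 state the uniform rates
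$$n^{-2(k-p)/(7k)}\quad\text{(global regression)},\qquad n^{-8(k-p)/(35k)}\quad\text{(local regression)}.$$
They identify the slow convergence and the smoothness requirement as drawbacks of the method.

Related work concerns weaker losses. Nguyen et al. (2026) study regression on sliced barycenters with sliced Wasserstein loss. Park and Slepčev (2023) show that the sliced Wasserstein distance is comparable to the $\dot H^{-(p+1)/2}$ norm for suitable bounded densities. Interpolating a root-$n$ bound in that norm against a $C^k$ bound gives only $n^{-k/(2k+2p+1)}$ in the supremum norm. We know of no earlier minimax analysis of the SWW density.

We carry out this analysis when the support is a ball. If $2k\ge p$, inversion costs nothing in the rate: the minimax rates are $n^{-1/2}$ and $n^{-2/5}$, as for scalar responses. For example, the global rate improves from $n^{-2/21}$ to $n^{-1/2}$ when $(p,k)=(2,3)$, and from $n^{-1/21}$ to $n^{-1/2}$ when $(p,k)=(5,6)$. Our main construction shows that a dimension-dependent smoothness condition is nevertheless unavoidable. If $2\le k<p/2$, no estimator attains the scalar rates, although every response is observed exactly. By comparison, the ordinary mean of $C^1$-bounded random densities can be estimated uniformly at rate $n^{-1/2}$ in every dimension.

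The mechanism is the focusing that makes the wave equation lose $(p-1)/2$ derivatives in the supremum norm (Miyachi, 1980; Peral, 1980). Our upper bound uses the angular decomposition of Seeger, Sogge and Stein (1991), with rough phases approximated at the square-root scale as in Smith (1998). The work specific to SWW consists in producing focusing within a correctly specified regression model, and in controlling the nonlinear quantile maps up to the boundary.

Section 2 sets up the models and Section 3 defines the estimators. The lower bound is in Section 4, the upper bounds are in Section 5, and open questions are in Section 6. All proofs are in the Appendix.

## 2 Slice-wise Wasserstein Regression

### 2.1 Preliminaries

Fix integers $p,k\ge2$, and write $\|g\|_{C^k}=\max_{s\le k}\sup|\nabla^sg|$, with Euclidean norms. We assume the following throughout.

**(D1)** The support $D$ is the closed unit ball of $\mathbb R^p$.

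**(F1)** The responses belong to the class $\mathcal F$ of probability densities $f\in C^k(D)$ with $\|f\|_{C^k(D)}\le M$ and $f\ge1/M$ on $D$. Here $M>\max(|D|,1/|D|)$ is fixed.

Functions on $D$ are extended by zero. Let $\Theta$ be the unit sphere, with uniform probability measure $d\theta$. For integrable $g$, set
$$F_g(\theta,u)=\int_{\langle y,\theta\rangle\le u}g(y)\,dy,\qquad \rho_g=\partial_uF_g .$$
Then $\rho_g$ is the Radon transform of $g$. With $\widehat g(\xi)=\int e^{-i\langle y,\xi\rangle}g(y)\,dy$, the Fourier transform of $\rho_g(\theta,\cdot)$ is $r\mapsto\widehat g(r\theta)$. For $f\in\mathcal F$, let $Q_f(\theta,\cdot)$ be the inverse of $F_f(\theta,\cdot)$ on $[-1,1]$.

### 2.2 Regression Models

We observe independent copies $(X_i,f_i)$, $i\le n$, of a pair $(X,f)$ with $f\in\mathcal F$. The law of $X$ and a predictor value $x$ are fixed. Write $\delta_f$ for the point mass at $f$, and $\|\cdot\|$ for the total variation norm. Each of the following models defines a signed measure $\pi$ of mass one on $\mathcal F$ and a scalar rate $\varepsilon=\varepsilon_n$.

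**(R1) Global model.** The vector $X$ is bounded and has nonsingular covariance. Put $\varepsilon=n^{-1/2}$ and
$$\pi=E\big[\{1+(X-EX)^\top\operatorname{Var}(X)^{-1}(x-EX)\}\,\delta_f\big].$$

**(R2) Local model.** The scalar $X$ has a density that is continuous and positive at $x$. For some finite signed measure $\dot\pi$, the conditional laws of $f$ satisfy
$$\|\pi(\cdot\mid x')-\pi(\cdot\mid x)-(x'-x)\dot\pi\|\le M(x'-x)^2,\qquad |x'-x|\le1.$$
Put $\varepsilon=n^{-2/5}$ and $\pi=\pi(\cdot\mid x)$.

In both models the target is the density $m$ in the following assumption.

**(A1)** There is $m\in\mathcal F$ such that $\int Q_f\,\pi(df)=Q_m$.

This is the range assumption of CZM, their (A2) in the global case, with the slice-wise minimization taken over all quantile functions. Indeed, the slice-wise minimizer is the isotonic projection of $\int Q_f\,d\pi$, and a strictly increasing isotonic projection equals the function being projected. Under (A1), $m$ is also the target of their slice-averaged regression. We do not assume that slice densities are bounded below, since on a ball they vanish at $u=\pm1$.

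For either model, let $\mathcal P$ be the set of laws of $(X,f)$ that satisfy its conditions and (A1). Define
$$
r_n=\begin{cases}\varepsilon,&2k\ge p,\\ \varepsilon\log n,&2k=p-1,\\ \varepsilon^{2k/(p-1)},&2k<p-1.\end{cases}\tag{1}
$$

## 3 Estimation

Under (R1), let $w=1$ and $Y=(1,(X-x)^\top)^\top$. Under (R2), let $w=h_n^{-1}K((X-x)/h_n)$ and $Y=(1,(X-x)/h_n)^\top$, where $h_n=n^{-1/5}$ and $K$ is a bounded symmetric density supported in $[-1,1]$. The usual Fréchet regression weights and the slice-wise fit are
$$s_i=e_1^\top\Gamma_n^{-1}w_iY_i,\qquad \Gamma_n=\frac1n\sum_iw_iY_iY_i^\top,\qquad Q_n=\frac1n\sum_is_iQ_{f_i}.$$
We take $s_i=1$ if $\Gamma_n$ is singular. In either case $n^{-1}\sum_is_i=1$.

Fix a smooth even function $\phi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\kappa_\tau$ by $\widehat{\kappa_\tau}(\xi)=\phi(|\xi|/\tau)$, and put
$$\Psi_\tau(u)=c_p\int|r|^{p-1}\phi(r/\tau)e^{iru}\,dr,\qquad c_p=\frac{\operatorname{area}(\Theta)}{2(2\pi)^p}.$$
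Polar coordinates give the filtered back-projection formula
$$(\kappa_\tau*g)(z)=\iint\Psi_\tau(u-\langle z,\theta\rangle)\rho_g(\theta,u)\,du\,d\theta.\tag{2}$$
Our first estimator is
$$m_n(z)=\int_\Theta\int_0^1\Psi_\tau\big(Q_n(\theta,s)-\langle z,\theta\rangle\big)\,ds\,d\theta,\tag{3}$$
where $\tau$ is a power of two with
$$\tau\asymp\varepsilon^{-1/\max\{k,(p-1)/2\}}.\tag{4}$$
To obtain a density that is also accurate at the boundary, let $\tilde m_n\in\mathcal F$ minimize $\sup_D|\kappa_\tau*g-m_n|$ over $g\in\mathcal F$, to within $\varepsilon$. A measurable choice can be made from a countable dense subset of $\mathcal F$.

CZM use the sharp window $\phi=1_{[-1,1]}$. We use a smooth window because members of $\mathcal F$ jump at $\partial D$. For $p=3$, the sharp window gives
$$(\kappa_\tau*1_D)(0)=\frac2\pi\Big(\int_0^\tau\frac{\sin r}{r}\,dr-\sin\tau\Big),$$
which does not converge (Pinsky, 1994). The bias bound in Theorem 2.1 of CZM therefore fails in this setting, and we do not use it.

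## 4 Lower Bound

**Theorem 4.1 (Minimax lower bound).** *Assume (D1) and (F1), and consider either (R1) or (R2). There is $c>0$ such that, for all large $n$,*
$$\inf_{t_n}\ \sup_{P\in\mathcal P}P\big(|t_n-m(0)|\ge c\,r_n\big)\ge\frac14,$$
*where the infimum is over all estimators based on $(X_i,f_i)_{i\le n}$. In particular, the same lower bound holds in the supremum norm.*

The theorem follows from the next construction.

**Proposition 4.2 (Focusing).** *For every large $n$ there are $f_+,f_-\in\mathcal F$ with the following properties. For $|t|\le\varepsilon$, the function*
$$\bar Q_t(s)=\int_\Theta\Big\{\frac{1+t}2Q_{f_+}(\theta,s)+\frac{1-t}2Q_{f_-}(\theta,s)\Big\}\,d\theta\tag{5}$$
*is the quantile function of every slice of a radial density $m_t\in\mathcal F$. For each fixed $c_0\in(0,1]$,*
$$\liminf_{n\to\infty}r_n^{-1}\{m_{c_0\varepsilon}(0)-m_0(0)\}>0.$$

The responses are uniformly rotated copies of $f_+$ or $f_-$, and $t$ is the mean of the sign. When $2k<p$, we start from an asymmetric density whose median hyperplanes envelop a curved surface. Along this surface we add or subtract a ripple of wavelength $1/\lambda$ and height $\lambda^{-k}$. Slice-wise averaging moves every median hyperplane to one through the origin. The ripple then becomes a spike of width $1/\lambda$ and height $t\lambda^{(p-1)/2-k}$.

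The data cannot resolve values of $t$ much smaller than $\varepsilon$, and the spike is bounded in $C^k$ as long as $\varepsilon\lambda^{(p-1)/2}$ is bounded. This gives the third rate in (1). When $2k=p-1$, a saddle-shaped surface allows us to superpose of order $\log n$ ripples with a bounded $C^k$ norm, and their spikes add.

## 5 Asymptotic Convergence

All $O_p$ statements are uniform over $\mathcal P$.

**Theorem 5.1 (Convergence of SWW regression).** *Assume (D1), (F1), (A1), and either (R1) or (R2). Choose $\tau$ as in (4).*

*(i) For each fixed $z$ with $|z|<1$, $\ |m_n(z)-m(z)|=O_p(r_n)$.*

*(ii) If $2k\ge p$, then $\sup_D|\tilde m_n-m|=O_p(\varepsilon)$.*

*(iii) If $2k<p$, then $\sup_D|\tilde m_n-m|=O_p\{r_n(\log n)^{3/2}\}$.*

Together, the two theorems give the following minimax rates for $m(0)$.

| Smoothness | Global model | Local model |
|---|---|---|
| $2k\ge p$ | $n^{-1/2}$ | $n^{-2/5}$ |
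| $2k=p-1$ | $n^{-1/2}\log n$ | $n^{-2/5}\log n$ |
| $2k<p-1$ | $n^{-k/(p-1)}$ | $n^{-4k/\{5(p-1)\}}$ |

The first row is also the exact minimax rate in the supremum norm. The other rows give that rate up to a factor $(\log n)^{3/2}$. The conclusions persist when the responses are observed through sufficiently large samples.

**Corollary 5.2 (Sampled responses).** *In the setting of Theorems 4.1 and 5.1, suppose that each $f_i$ is observed only through $n_i\ge n^4$ conditionally independent draws. Both theorems remain valid, with $Q_{f_i}$ in the estimators replaced by the empirical quantile functions of the projected draws.*

## 6 Discussion and Outlook

On a ball, the requirement $k\ge p+1$ of CZM can be weakened to $k\ge\max(2,p/2)$, and the rates then equal those for scalar responses. Among integers $k\ge2$ this threshold is optimal. For $2\le k<p/2$ consistent estimation remains possible, at the slower rates (1). The lower bound applies to every estimator, including those based on slice-averaged regression.

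Several questions remain open. We have not determined the logarithmic factor in the uniform rate when $2k<p$. CZM formulate their model on general convex supports, whereas our proofs use the ball. The sample size in Corollary 5.2 does not depend on $p$, but it is only a sufficient condition, and for $p<12$ it exceeds the order $n^{(p+4)/4}$ that they assume. Finally, our choice of $\tau$ uses $k$, and the boundary correction uses $k$ and $M$. We have not studied adaptation or the efficient computation of this correction.

## References

Bigot, J., Gouet, R., Klein, T. and López, A. (2018). Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line. *Electron. J. Stat.* 12, 2253–2289.

Bonneel, N., Rabin, J., Peyré, G. and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision* 51, 22–45.

Bourarach, N., Heck, G. and Patilea, V. (2026). Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086.

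Chen, H., Zhou, Y. and Müller, H.-G. (2023). Sliced Wasserstein regression. arXiv:2306.10601.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edn. Springer.

Miyachi, A. (1980). On some estimates for the wave equation in $L^p$ and $H^p$. *J. Fac. Sci. Univ. Tokyo* 27, 331–354.

Nguyen, K., Ni, Y. and Mueller, P. (2026). Bayesian multiple multivariate distribution-distribution regression. arXiv:2601.02640.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13, 115–162.

Park, S. and Slepčev, D. (2023). Geometry and analytic properties of the sliced Wasserstein space. arXiv:2311.05134.

Peral, J. C. (1980). $L^p$ estimates for the wave equation. *J. Funct. Anal.* 36, 114–145.

Petersen, A., Liu, X. and Divani, A. A. (2021). Wasserstein $F$-tests and confidence bands for the Fréchet regression of density response curves. *Ann. Statist.* 49, 590–611.

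Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

Pinsky, M. A. (1994). Pointwise Fourier inversion and related eigenfunction expansions. *Comm. Pure Appl. Math.* 47, 653–681.

Seeger, A., Sogge, C. D. and Stein, E. M. (1991). Regularity properties of Fourier integral operators. *Ann. of Math.* 134, 231–251.

Smith, H. F. (1998). A parametrix construction for wave equations with $C^{1,1}$ coefficients. *Ann. Inst. Fourier* 48, 797–835.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A: Notation and Standard Results

Put
$$\gamma=\tfrac12\max(p-1,2)-k,\qquad \gamma_+=\max(\gamma,0),\qquad l=\lceil p/2\rceil.$$
The three cases in (1) are $\gamma\le-1/2$, $\gamma=0$ and $\gamma>0$. In the last two, $\gamma=(p-1)/2-k$. By (4),
$$\tau^{-k}\asymp\varepsilon\tau^{\gamma_+}\lesssim r_n,\qquad \tau\lesssim\varepsilon^{-1/2}.\tag{6}$$
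Constants may depend on $p,k,M$, the design, fixed auxiliary functions, and fixed orders of derivatives or moments. They do not depend on $n$, the densities, or the scales $\delta,\nu,\lambda$. For functions of a direction and a scalar, primes, inverses and compositions refer to the scalar variable.

Let $\mathcal S_0$ consist of the functions on $\mathbb R$ whose Fourier transforms lie in $C_c^\infty(\mathbb R\setminus\{0\})$. It is closed under differentiation and under multiplication by the variable, and each member has an antiderivative in $\mathcal S_0$. With $\psi=\Psi_1-\Psi_{1/2}\in\mathcal S_0$ and $\psi_\nu=\nu^p\psi(\nu\,\cdot)$,
$$\Psi_\tau=\Psi_1+\sum_{\nu=2,4,\dots,\tau}\psi_\nu.\tag{7}$$

We use two standard results.

*Gagliardo–Nirenberg inequality* (Nirenberg, 1959). On an interval of length $\asymp1$, for integers $0\le s\le L$ with $L\ge1$,
$$\|g^{(s)}\|_{L^{2L/s}}\lesssim\|g\|_\infty^{1-s/L}\|g\|_{H^L}^{s/L}.\tag{8}$$

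*Stationary phase* (Hörmander, 1990, Theorems 7.7.5–7.7.6). Let $\Phi_y(\theta)$ be real and smooth in $(y,\theta)$. Suppose that $\Phi_{y_0}$ has a nondegenerate critical point $\theta_0\in\Theta$ of signature $\sigma$. For a fixed real smooth $a$ supported near $\theta_0$, uniformly for $y$ near $y_0$ and $t\ge1$,
$$\int a\,e^{it\Phi_y}\,d\theta=t^{-(p-1)/2}e^{i\pi\sigma/4}e^{itd(y)}A(y)+O(t^{-(p+1)/2}).\tag{9}$$
Here $d(y)$ is the critical value and $A$ is real and bounded. The two neighborhoods depend only on $\Phi$.

## Appendix B: Auxiliary Lemmas and Propositions

### B.1 Lemmas for the Lower Bound

For a real odd Schwartz function $G$, let $\mathcal IG$ be the radial function on $\mathbb R^p$ with Fourier transform $\widehat{G'}(|\xi|)$.

**Lemma B.1.** *We have $F_{\mathcal IG}(\theta,\cdot)=G$ and $\int\mathcal IG=0$. Moreover,*
$$\|\mathcal IG\|_{C^s}\lesssim\|G\|_{H^{p+s+1}},\qquad \mathcal I[G(\nu\,\cdot)]=\nu^p(\mathcal IG)(\nu\,\cdot).$$
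*If $G$ is supported in $[-R,R]$, then $\mathcal IG$ is supported in $\{|y|\le R\}$.*

*Proof.* The identities follow by taking Fourier transforms. The norm is bounded by a multiple of $\int(1+|r|)^{p+s}|\widehat G(r)|\,dr$, and Cauchy–Schwarz gives the inequality. If $G$ is supported in $[-R,R]$, then $\widehat{G'}$ is even and entire. Hence $\widehat{G'}(\sqrt{\zeta\cdot\zeta})$ is entire on $\mathbb C^p$. It is bounded by $Ce^{R|\operatorname{Im}\zeta|}$, because $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$. The Paley–Wiener–Schwartz theorem gives the support. ∎

Write $E=O_\lambda(A)$ if $\|E^{(s)}\|_\infty\le C_sA\lambda^s$ for every $s\ge0$, where $\lambda\ge1$.

**Lemma B.2.** *Let $F$ have bounded derivatives of all orders on a compact interval, with $F'\gtrsim1$. Let $E=O_\lambda(A)$ vanish near the endpoints, with $A\lambda$ sufficiently small. Then*
$$(F+E)^{-1}=F^{-1}-(E/F')\circ F^{-1}+O_\lambda(A^2\lambda).$$

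*Proof.* For $0\le t\le1$, put $S_t=(F+tE)^{-1}$ and $B_t=E/(F'+tE')$. Repeated differentiation of $S_t'=1/(F'+tE')\circ S_t$ gives $S_t'=O_\lambda(1)$. Composition with $S_t$ therefore preserves each class $O_\lambda(\cdot)$. Now $\partial_tS_t=-B_t\circ S_t$, and
$$\partial_t^2S_t=(B_tB_t'-\partial_tB_t)\circ S_t=O_\lambda(A^2\lambda).$$
Taylor's formula in $t$ completes the proof. ∎

Let $F_\circ$ be the slice distribution function of the uniform density on $D$. Fix a unit vector $e$ and a smooth radial probability density $\zeta$ supported in $\{|y|\le1/8\}$. For small $\alpha>0$, define
$$f_*(y)=|D|^{-1}1_D(y)+\alpha\{\zeta(y-e/2)-\zeta(y+e/2)\},\qquad h(\theta)=Q_{f_*}(\theta,1/2).\tag{10}$$
Extend the median function $h$ to be positively homogeneous of degree one.

**Lemma B.3.** *For small $\alpha$, the function $h$ is odd and smooth away from zero, and $|\nabla h|<1/4$. At some $\theta_0\in\Theta$, its Hessian on $\theta_0^\perp$ has $p-2$ positive eigenvalues and one negative eigenvalue.*

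*Proof.* By symmetry and the implicit function theorem, $h(\theta)=H(t)$ with $t=\langle\theta,e\rangle$, where $H$ is smooth, odd and $O(\alpha)$ in $C^1$. For $t\ge3/4$ and $|u|\le1/4$ we have $F_{f_*}(\theta,u)=F_\circ(u)-\alpha$. Thus $H$ is a positive constant on $[3/4,1]$.

The Hessian on $\theta^\perp$ is the spherical Hessian plus $h$ times the identity. Its eigenvalues are $R_1=H-tH'$, with multiplicity $p-2$, and $R_2=R_1+(1-t^2)H''$. Since $R_1(0)=0<R_1(3/4)$, the function $R_1$ has a last zero $t_0$ in $[0,3/4)$. If $R_2\ge0$ on $(t_0,3/4]$, then
$$R_1'=-tH''\le\frac{t}{1-t^2}R_1$$
there. Gronwall's inequality would give $R_1(3/4)\le0$, a contradiction. Hence $R_1>0>R_2$ somewhere. ∎

For the next lemma suppose that $\gamma\ge0$. Let $\mathcal N=\{\lambda\}$ if $\gamma>0$. If $\gamma=0$, let
$$\mathcal N=\{2^{-i}\lambda:\ i=0,1,\dots,\ 2^i\le\lambda^{1/(8p)}\}.$$

**Lemma B.4.** *There are a nonzero smooth even function $b\ge0$ on $\Theta$ and an odd $\varphi\in\mathcal S_0$ with $\mathcal I\varphi(0)>0$ such that the following holds. For each large $\lambda$, there is a smooth $g$ supported in $\{|y|\le3/4\}$ with $\int g=0$, $\|g\|_{C^k}\lesssim1$ and*
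$$F_g(\theta,u)=\sum_{\nu\in\mathcal N}\nu^{\gamma-p}\,b(\theta)\,\varphi\big(\nu\{u-h(\theta)\}\big)+E(\theta,u).\tag{11}$$
*The error satisfies $\sup_\theta\|E(\theta,\cdot)\|_{H^s(\mathbb R)}=O(\lambda^{-B})$ for all $s,B$.*

*Proof.* Put $y_0=\nabla h(\theta_0)$ and $\Phi_y(\theta)=\langle y,\theta\rangle-h(\theta)$. By Lemma B.3, $\theta_0$ is a nondegenerate critical point of $\Phi_{y_0}$ with signature $3-p$. Choose a ball $B_0\subset\{|y|<1/2\}$ centered at $y_0$ on which (9) applies. Take $b$ supported in $\mathcal V\cup(-\mathcal V)$, where $\mathcal V$ is a cap around $\theta_0$. We take $\mathcal V$ so small that (9) applies and $\nabla h(\mathcal V)$ has positive distance from the complement of $B_0$.

Fix a nonzero $\omega\ge0$ in $C_c^\infty(1,2)$, and define
$$g_\nu(y)=\nu^\gamma\iint b(\theta)\omega(r)\cos\{\nu r\Phi_y(\theta)\}\,dr\,d\theta,\qquad \varphi(t)=\frac1{2\pi c_p}\int\omega(r)r^{-p}\sin(rt)\,dr.$$
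The $u$-derivative of the $\nu$th summand in (11) is even in $(\theta,u)$. Its Fourier transform in $u$ is therefore a smooth, compactly supported function of $r\theta$, vanishing near zero. Fourier inversion in polar coordinates shows that this summand is $F_{g_\nu}$. In particular, $g_\nu$ is a Schwartz function of integral zero. The same calculation gives $\mathcal I\varphi(0)=\int\omega>0$.

By symmetry, the integral defining $g_\nu$ is twice the integral over $\mathcal V$. For $y\notin B_0$, the phase $\langle y,\xi\rangle-h(\xi)$, with $\xi=r\theta$, has gradient of size $\gtrsim1+|y|$. Integration by parts in $\xi$ shows that every derivative of $g_\nu$ is $O(\{\nu(1+|y|)\}^{-B})$ there, for every $B$.

For $y\in B_0$ and a multi-index $\mathbf a$, (9) gives
$$\partial^{\mathbf a}g_\nu(y)=\nu^{|\mathbf a|-k}\Big[A_{\mathbf a}(y)\operatorname{Re}\Big\{i^{|\mathbf a|}e^{i\pi(3-p)/4}\int\omega(r)r^{|\mathbf a|-(p-1)/2}e^{i\nu rd(y)}\,dr\Big\}+O(\nu^{-1})\Big],$$
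with $A_{\mathbf a}$ real and bounded. This bounds the derivatives of $g^\sharp=\sum_{\nu\in\mathcal N}g_\nu$ of order less than $k$. It also bounds those of order $k$ when $\gamma>0$.

If $\gamma=0$, then $p=2k+1$ and $i^ke^{i\pi(3-p)/4}=i$. For $|\mathbf a|=k$ the real part is then
$$-\int\omega(r)\sin\{\nu rd(y)\}\,dr=O\big(\min\{\nu|d(y)|,(\nu|d(y)|)^{-1}\}\big).$$
The sum of these bounds over $\mathcal N$ is bounded uniformly in $y$ and $\lambda$. Thus $\|g^\sharp\|_{C^k}\lesssim1$ in both cases.

Let $\chi_0\ge0$ be smooth, equal to one for $|y|\le1/2$, and supported in $\{|y|\le3/4\}$. Put $g=\chi_0(g^\sharp-c)$, with the constant $c$ chosen so that $\int g=0$. By the bound outside $B_0$, $g-g^\sharp$ is $O(\lambda^{-B})$ in every Schwartz seminorm, for every $B$. It also has integral zero, so $E=F_{g-g^\sharp}$ satisfies the stated bound. ∎

### B.2 Lemmas for the Upper Bound

Write $y=(y',y_p)$. For $\eta\in\mathbb R^{p-1}$ and $v\in\mathbb R$, put
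$$G_g(\eta,v)=\int_{y_p+\langle\eta,y'\rangle\le v}g(y)\,dy.$$
Call $g$ *admissible* if it is bounded by a constant and supported in a fixed ball. The Fourier transform of $G_g'(\eta,\cdot)$ is $\widehat g(r\eta,r)$, and the substitution $\xi=(r\eta,r)$ has Jacobian $|r|^{p-1}$. Since $2(l-1)\le p-1$ and $\widehat g$ is bounded, Plancherel's theorem gives, for admissible $g$,
$$\|G_g\|_\infty+\sum_{s=1}^l\|G_g^{(s)}\|_{L^2(\{|\eta|\le2\}\times\mathbb R)}\lesssim1.\tag{12}$$

**Lemma B.5.** *Let $g$ be admissible, $\omega\in\mathcal S_0$ and $\lambda\ge1$. Let $a,\beta,h$ be real functions of $\eta$, with $a$ supported in the unit ball and $\beta\asymp1$. All bounds on them refer to a fixed large ball. Put*
$$\mathcal K=\iint a(\eta)\,\lambda\,\omega\big(\lambda\beta(\eta)\{v-h(\eta)\}\big)\,G_g^{(l)}(\eta,v)\,dv\,d\eta.$$

*(i) If $a,\beta$ are bounded in $C^1$ and $h$ is bounded in $C^3$, then $|\mathcal K|\lesssim\lambda^{l-(p+1)/2}$.*

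*(ii) If $a$ is bounded in $C^3$, $\beta$ is bounded in $C^p$ and $h$ is affine, then $|\mathcal K|\lesssim\lambda^{l-p+(p-3)_+/2}$.*

*Proof.* Fourier inversion in $v$ gives $\mathcal K=\lambda^{l-p}\int\mathsf m(\xi)\widehat g(\xi)\,d\xi$, where
$$\mathsf m(\xi)=A(\xi'/\xi_p,\xi_p/\lambda)\,e^{i\xi_ph(\xi'/\xi_p)},\qquad A(\eta,t)=\frac{a(\eta)}{2\pi\beta(\eta)}(it)^{l-1}|t|^{1-p}\,\widehat\omega\Big(\frac{-t}{\beta(\eta)}\Big).$$
The function $A$ is supported in $|t|\asymp1$. For any multiplier supported in $|\xi|\lesssim\lambda$, the bounds on $\|g\|_2$ and $\|g\|_\infty$ give
$$\Big|\int\mathsf m\,\widehat g\Big|\lesssim\min\{\lambda^{p/2}\|\mathsf m\|_\infty,\ \|\widehat{\mathsf m}\|_1\}.\tag{13}$$
The norm $\|\widehat{\mathsf m}\|_1$ is unchanged by invertible linear substitutions and by linear phase factors.

(i) Take a smooth partition of unity in $\eta$ at scale $\lambda^{-1/2}$, with centers $\eta_i$. There are $O(\lambda^{(p-1)/2})$ relevant pieces. On the $i$th piece, replace $A(\eta,t)$ by $A(\eta_i,t)$, and replace $h$ by its quadratic Taylor polynomial at $\eta_i$. This changes $\mathsf m$ by $O(\lambda^{-1/2})$ uniformly, which costs $O(\lambda^{(p-1)/2})$ in (13).

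Use the linear coordinates $t=\xi_p/\lambda$ and $\varsigma=(\xi'-\xi_p\eta_i)/\sqrt\lambda$. Then $\sqrt\lambda(\eta-\eta_i)=\varsigma/t$, and the new phase is a linear function plus $\varsigma^\top\nabla^2h(\eta_i)\varsigma/(2t)$. Apart from the linear phase, each piece is thus a function of $(\varsigma,t)$ with bounded support and bounded derivatives of all orders. Each contributes $O(1)$ in (13), which proves (i).

(ii) The phase is now linear. Convolve $a$, at scale $\lambda^{-1/2}$, with a smooth compactly supported kernel of integral one whose first and second moments vanish. The result $a_*$ satisfies
$$\|a-a_*\|_\infty\lesssim\lambda^{-3/2},\qquad \|a_*\|_{C^p}\lesssim\lambda^{(p-3)_+/2}.$$
Use the first bound in (13) for $a-a_*$. For $a_*$, use the second bound together with $\|\widehat{\mathsf m}\|_1\lesssim\|\mathsf m(\lambda\,\cdot)\|_{H^p}$. ∎

We next introduce coordinates adapted to hyperplanes at distance about $\delta\in(0,1]$ from the boundary. First note that
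$$\rho_f(\theta,u)=(1-u^2)^{(p-1)/2}\int_{D\cap\theta^\perp}f\big(u\theta+\sqrt{1-u^2}\,y\big)\,dy.\tag{14}$$
For $f\in\mathcal F$, it follows that $F_f\asymp(1+u)^{(p+1)/2}$ and $1-F_f\asymp(1-u)^{(p+1)/2}$. For $f,m\in\mathcal F$, define the displacement
$$U_f(\theta,u)=Q_f(\theta,F_m(\theta,u))-u .$$
These bounds imply
$$1\pm(u+U_f)\asymp1\pm u.\tag{15}$$

After a rotation that takes a chosen direction to $e_p$, set
$$N=(1+\delta|\eta|^2)^{1/2},\qquad\theta=\frac{(\sqrt\delta\,\eta,1)}N,\qquad u=\frac{\delta v-1}N,\qquad\tilde g(y)=g(\sqrt\delta\,y',\delta y_p-1).\tag{16}$$
Then $\tilde F_g(\eta,v):=\delta^{-(p+1)/2}F_g(\theta,u)$ equals $G_{\tilde g}(\eta,v)$. The function
$$(1+u)/\delta=\{v+|\eta|^2/(N+1)\}/N$$
has derivatives bounded uniformly in $\delta$ on bounded sets. For fixed $R\ge8$, let
$$\Omega_R=\{(\eta,v):\ |\eta|\le2,\ R^{-1}\le(1+u)/\delta\le R,\ 1-u\ge R^{-1}\}.$$

**Lemma B.6.** *On $\Omega_R$, uniformly in $\delta$ and $f\in\mathcal F$, we have $\|\tilde F_f\|_{C^3}\lesssim1$ and $\tilde F_f'\gtrsim1$. Moreover,*
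$$\tilde F_f^{(k)}=\sum_ic_i\,G_{g_i},\tag{17}$$
*where the number of terms is bounded, each $g_i$ is admissible, and each $c_i(\eta,v)$ has bounded derivatives of all orders.*

*Proof.* The rescaled ball is $\{|y'|^2+\delta y_p^2\le2y_p\}$. Its intersection with $\{y_p+\langle\eta,y'\rangle=v\}$ projects onto the ellipsoid
$$(y'-y_c')^\top(I+\delta\eta\eta^\top)(y'-y_c')\le(1-u^2)/\delta,\qquad y_c'=(\delta v-1)\eta/N^2.$$
Since $(1-u^2)/\delta\asymp1$, this is the image of the unit ball under a uniformly nondegenerate affine map that is uniformly smooth in $(\eta,v)$. The derivatives $\partial_v\tilde F_f$ and $\partial_{\eta_i}\tilde F_f$ are the integrals over this ellipsoid of $\tilde f$ and $-y_i\tilde f$, evaluated at $(y',v-\langle\eta,y'\rangle)$. The first two claims follow because $\tilde f$ is bounded in $C^2$ and bounded below.

The vector field $\theta-\langle y,\theta\rangle y$ is tangent to $\partial D$. The divergence theorem on $D\cap\{\langle y,\theta\rangle\le u\}$ gives, for $g\in C^1(D)$,
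$$(1-u^2)\partial_uF_g=\sum_{i=1}^p\theta_iF_{L_ig},\qquad L_ig=\operatorname{div}\{(e_i-y_iy)g\}\quad\text{on }D.$$
Starting from $f$, this identity can be applied $k$ times, and all resulting functions on $D$ are bounded. In the new coordinates, $(1-u^2)\partial_u=c\,\partial_v$, where $c=N(1-u^2)/\delta$ is uniformly smooth and bounded below. Expressing $\partial_v^k$ through powers of $c\,\partial_v$ gives (17). Only points with $|y'|^2\le2y_p$ and $y_p+\langle\eta,y'\rangle\le v$ enter the integrals. They lie in a fixed ball, so the $g_i$ can be truncated to be admissible. ∎

**Lemma B.7.** *Let $j\ge1$ and $f_0=m,f_1,\dots,f_j\in\mathcal F$. Put $\tilde F_i=\tilde F_{f_i}$ and $T_i=\tilde F_i^{-1}\circ\tilde F_0$. Let $\chi(\eta,v)$ have bounded derivatives of all orders and support in $\{|\eta|\le1,\ \delta/4\le1+u\le3\delta/2\}$. For $\omega\in\mathcal S_0$, $\lambda\ge1$ and an affine function $\ell$ with bounded coefficients, write*
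$$\mathcal J_\omega[W]=\iint\lambda\,\omega\big(\lambda\{v-\ell(\eta)\}/N\big)\,W(\eta,v)\,dv\,d\eta.$$
*Then, with $b=\chi\prod_{i=1}^j(T_i-v)$,*
$$|\mathcal J_\omega[b\tilde F_0']|\lesssim\lambda^{\gamma-p}.$$

*Proof.* By approximation in $C^k(D)$, with $M$ replaced by $2M$, we may assume that the densities are smooth on $D$. By (15), $(\eta,v)\mapsto(\eta,T_i)$ maps $\Omega_8$ into a fixed $\Omega_R$. Lemma B.6 shows that $T_i$ is bounded in $C^3$ and that
$$T_i'=\tilde F_0'/(\tilde F_i'\circ T_i)\asymp1.\tag{18}$$
Split $\chi$ into boundedly many pieces with small support. Gluing $T_i$ to its tangent affine function then extends it from a neighborhood of this support to $\mathbb R^p$, with $T_i'\asymp1$ and bounded derivatives of orders one to three.

Let $q=k+l\ge3$. By (12) and (17),
$$\int\|\tilde F_i(\eta,\cdot)\|_{H^q}^2\,d\eta\lesssim1,\tag{19}$$
where the norms are taken over sections of $\Omega_R$.

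**Step 1: isolating the highest derivatives.** Call a function a *coefficient* if it vanishes outside the support of $\chi$ and is a uniformly smooth function of $\eta$, $v$, the $T_i$ and the $\tilde F_i'\circ T_i$. Coefficients are bounded in $C^2$. Consider products of a coefficient with factors $\tilde F_i^{(s)}\circ T_i$, $s\ge2$, and give such a product the weight $\sum(s-1)$.

By (18), differentiation raises the weight by at most one, and $b'$ has weight zero. Leibniz's rule therefore shows that $(b\tilde F_0')^{(q)}-(b\tilde F_0^{(q)})'$ is a sum of products of weight at most $q-1$. A product containing a factor of order $q$ has no other factor apart from its coefficient. Hence
$$(b\tilde F_0')^{(q)}=(b\tilde F_0^{(q)})'+\sum_{i=0}^ja_i\,\tilde F_i^{(q)}\circ T_i+W_0,$$
where the $a_i$ are coefficients and all factors in $W_0$ have order less than $q$.

The products in $W_0'$ have weight at most $q$, and their factors have order at most $q$. Whether there is one factor or several, $\sum(s-2)\le q-2$. Apply Hölder's inequality, and apply (8) with $L=q-2$ to the bounded functions $\tilde F_i''$. This gives
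$$\|W_0'(\eta,\cdot)\|_2\lesssim1+\sum_i\|\tilde F_i(\eta,\cdot)\|_{H^q}.$$
By (19), $\|W_0'\|_{L^2}\lesssim1$.

Now substitute (17), and use (12) for the derivatives of $G_g$ of order below $l$. We find that $(b\tilde F_0')^{(q)}$ is a sum of boundedly many terms of three types:
$$W,\qquad a\,(G_g^{(l)}\circ T),\qquad(a^*G_g^{(l)})'.\tag{20}$$
Here $g$ is admissible and $T$ is one of the $T_i$. The functions $W,a,a^*$ are supported in the support of $\chi$, and
$$\|W'\|_{L^2}+\|a\|_{C^1}+\|a^*\|_{C^3}\lesssim1.$$

**Step 2: estimating the terms.** Integrating by parts $q$ times produces a factor $\lambda^{-q}$, replaces $\omega$ by another member of $\mathcal S_0$, and introduces powers of $N$. We absorb these powers into $W,a,a^*$. It suffices to bound $\mathcal J_\omega$ of each term in (20) by a multiple of
$$\lambda^{q+\gamma-p}=\max\{\lambda^{l-(p+1)/2},\ \lambda^{1+l-p+(p-3)_+/2}\}.$$
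Since $l\ge p/2$, errors of order $\lambda^{-1/2}$ are acceptable.

For the first type, one more integration by parts and Cauchy–Schwarz give $|\mathcal J_\omega[W]|\lesssim\lambda^{-1/2}$.

For the second type, let $S=T^{-1}$ and change variables to obtain
$$\iint a_1(\eta,v)\,\lambda\,\omega\big(\lambda\{S(\eta,v)-\ell(\eta)\}/N\big)\,G_g^{(l)}(\eta,v)\,dv\,d\eta,\qquad a_1=(a\circ S)S'.$$
Put $h(\eta)=T(\eta,\ell(\eta))$ and $\beta(\eta)=S'(\eta,h(\eta))/N$. The quantities $(S-\ell)/N$ and $\beta(v-h)$ differ by $O((v-h)^2)$, and their ratios to $v-h$ are $\asymp1$. Replace the former by the latter, and replace $a_1(\eta,v)$ by $a_1(\eta,h(\eta))$. This changes the kernel by $O((1+\lambda|v-h|)^{-1})$. By Cauchy–Schwarz and (12), the resulting error is $O(\lambda^{-1/2})$. Lemma B.5(i) bounds the remaining integral.

The third type gives $-\lambda\mathcal J_{\omega'}[a^*G_g^{(l)}/N]$. Expand
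$$a^*(\eta,v)=a^*(\eta,\ell(\eta))+(v-\ell)\,\partial_va^*(\eta,\ell(\eta))+O((v-\ell)^2).$$
By Lemma B.5(ii), the first term contributes $O(\lambda^{1+l-p+(p-3)_+/2})$. By Lemma B.5(i), applied to $t\omega'(t)$, the second contributes $O(\lambda^{l-(p+1)/2})$. By Cauchy–Schwarz, the remainder contributes $O(\lambda\cdot\lambda^{-2}\cdot\lambda^{1/2})=O(\lambda^{-1/2})$. ∎

For $z\in D$ and a function $V$ on $\Theta\times[-1,1]$, define
$$I_\nu^j[V](z)=\int_\Theta\int_{-1}^1\psi_\nu^{(j)}(u-\langle z,\theta\rangle)V(\theta,u)\,du\,d\theta.$$
Let $v_{p-1}$ be the volume of the unit ball in $\mathbb R^{p-1}$, and put
$$V_0(u)=u(1-u^2)^{(p+1)/2},\qquad c_f=\tfrac12v_{p-1}\,m\,\{1-(m/f)^{2/(p+1)}\}.$$
The functions $c_f$ are uniformly bounded and uniformly Lipschitz on $D$.

**Proposition B.8.** *Uniformly in $z\in D$, $\nu\ge2$ and $m,f,f_1,\dots,f_j\in\mathcal F$, the following bounds hold.*

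*(i) For $j\ge1$, $\ |I_\nu^j[U_{f_1}\cdots U_{f_j}\rho_m](z)|\lesssim\nu^{j-1+\gamma_+}\log\nu$.*

*(ii) If $\gamma>0$, then $|I_\nu^1[U_f\rho_m](z)|\lesssim\nu^\gamma$. If $\gamma=0$ and $|z|<1$, the bound is $C\log\{2/(1-|z|)\}$.*

*(iii) If $\gamma<0$, then $|I_\nu^1[U_f\rho_m-c_f(z)V_0](z)|\lesssim\nu^{-\iota}$, where $\iota=1/(4p+8)$.*

*Proof.* Choose a smooth partition $1=\sum_\delta\{\chi_\delta(u)+\chi_\delta(-u)\}$ on $(-1,1)$, over $\delta=1,1/2,1/4,\dots$. We require that $\chi_\delta$ be supported in $\delta/4\le1+u\le3\delta/2$ and that $|\chi_\delta^{(s)}|\lesssim\delta^{-s}$. The integrands in the proposition are invariant under $(\theta,u)\mapsto(-\theta,-u)$, so it suffices to treat the pieces $\chi_\delta(u)$.

Put $V=U_{f_1}\cdots U_{f_j}\rho_m$, $\lambda=\nu\delta$ and $d(\theta)=1+\langle z,\theta\rangle$. Since $|\theta+z|^2\le2d(\theta)$, the set $\{d\le t\}$ has diameter $O(\sqrt t)$ and measure $O(t^{(p-1)/2})$. On the support of $\chi_\delta$, (14) and (15) give $|V|\lesssim\delta^{j+(p-1)/2}$. Also, $|u-\langle z,\theta\rangle|\ge d(\theta)/2$ whenever $d(\theta)\ge3\delta$. The rapid decay of $\psi^{(j)}$ now yields
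$$|I_\nu^j[\chi_\delta V]|\lesssim\nu^{p+j}\delta^{j+(p+1)/2}(\delta+\nu^{-1})^{(p-1)/2}=\lambda^{j+(p+1)/2}(1+\lambda)^{(p-1)/2}.\tag{21}$$
The pieces with $\lambda\le1$ therefore sum to $O(1)$. For $\lambda\ge1$, the same estimate shows that the directions with $d\ge3\delta$ contribute $O(\lambda^{-B})$ for every $B$.

Let $\lambda\ge1$. Cover $\{d\le3\delta\}$ by boundedly many charts (16) with $|\eta|<1$, centered at points of this set, and take a uniformly smooth partition of unity. In each chart write $z=(\sqrt\delta\,\tilde z',\delta\tilde z_p-1)$. Then $0\le\tilde z_p\le3$ and $|\tilde z'|^2\le6$. With $\ell(\eta)=\tilde z_p+\langle\eta,\tilde z'\rangle$,
$$u-\langle z,\theta\rangle=\delta(v-\ell)/N,\qquad U_{f_i}=\delta(T_i-v)/N,$$
$$\rho_m\,du=\delta^{(p+1)/2}\tilde F_m'\,dv,\qquad d\theta=C\delta^{(p-1)/2}N^{-p}\,d\eta.$$
The chart contributes $\lambda^{p+j-1}\mathcal J_{\psi^{(j)}}[b\tilde F_m']$, with $b$ as in Lemma B.7. Hence
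$$|I_\nu^j[\chi_\delta V]|\lesssim\lambda^{j-1+\gamma},\qquad\lambda\ge1.\tag{22}$$
Summing over $\delta$ proves (i) and the first part of (ii). If $3\delta<1-|z|$, then $\{d\le3\delta\}$ is empty, and the bound improves to $O(\lambda^{-1})$. Only $O(\log\{2/(1-|z|)\})$ scales remain, which proves the rest of (ii).

For (iii), (14) gives
$$\rho_f=v_{p-1}(1-u^2)^{(p-1)/2}\{f(-\theta)+O(\sqrt{1+u})\}.$$
Integrating this and using $F_f(\theta,u+U_f)=F_m(\theta,u)$, we obtain
$$1+\frac{U_f}{1+u}=\Big\{\frac{m(-\theta)}{f(-\theta)}\Big\}^{2/(p+1)}+O(\sqrt{1+u}).$$
Thus $U_f\rho_m=c_f(-\theta)V_0+O((1+u)^{(p+2)/2})$. Since $|c_f(z)-c_f(-\theta)|\lesssim d(\theta)^{1/2}$, on the support of $\chi_\delta$ we have
$$|U_f\rho_m-c_f(z)V_0|\lesssim\delta^{(p+1)/2}\big(\delta+|u-\langle z,\theta\rangle|\big)^{1/2}.$$
For this difference, (21) improves by the factor $\nu^{-1/2}(1+\lambda)^{1/2}$. The pieces with $\lambda\le\nu^{2\iota}$ therefore sum to
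$$O(\nu^{-1/2+\iota(2p+3)})=O(\nu^{-\iota}).$$
For the other pieces, (22) bounds the contribution of $U_f\rho_m$ by $C\lambda^{-1/2}$. The contribution of $V_0$ is $O(\lambda^{-1})$, since each integration by parts in $u$ improves (21) by a factor $\lambda^{-1}$. These pieces also sum to $O(\nu^{-\iota})$. ∎

Let $\Delta=n^{-1}\sum_is_i\delta_{f_i}-\pi$, a random signed measure of mass zero.

**Lemma B.9.** *There are events $\mathcal E$, depending only on the predictors and with probability tending to one, such that the following hold.*

*(i) For bounded measurable $H$ on $\mathcal F^j$ and even $r$,*
$$E\Big[1_{\mathcal E}\Big|\int H\,d\Delta^{\otimes j}\Big|^r\Big]\lesssim(\varepsilon^j\|H\|_\infty)^r.$$

*(ii) If $|H(z,f)|\le A$ and $H(\cdot,f)$ is $AL$-Lipschitz on $D$, with $L\ge2$, then*
$$E\Big[1_{\mathcal E}\sup_{z\in D}\Big|\int H(z,f)\,\Delta(df)\Big|\Big]\lesssim\varepsilon A\sqrt{\log L}.$$

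*Proof.* In both models $Y$ is bounded on $\{w>0\}$, and $Ew^s\lesssim(n\varepsilon^2)^{s-1}$. The matrix $\Gamma=E(wYY^\top)$ has a nonsingular limit, and $\Gamma_n-\Gamma=o_p(1)$. Let $\mathcal E$ be the event that $\Gamma_n$ has an inverse bounded by a large constant. Set
$$B=\Gamma^{-1}E(wY\delta_f),\qquad Z_i=w_iY_i(\delta_{f_i}-Y_i^\top B).$$
The $Z_i$ are independent centered vectors of signed measures with $\|Z_i\|\lesssim w_i$. On $\mathcal E$,
$$\Delta=e_1^\top\Gamma_n^{-1}\frac1n\sum_iZ_i+(e_1^\top B-\pi).$$
The last term vanishes under (R1). Under (R2) its norm is $O(h_n^2)=O(\varepsilon)$, because local linear weights reproduce affine functions. Thus $\Delta$ is a combination, with bounded coefficients, of this deterministic term and the components of $n^{-1}\sum_iZ_i$.

Expand the expectation of a tensor product of $s$ such components. Terms in which some sample index occurs exactly once vanish. The terms with $t\le s/2$ distinct indices have total variation at most
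$$Cn^{t-s}(n\varepsilon^2)^{s-t}=C\varepsilon^{2(s-t)}\le C\varepsilon^s.$$
Each deterministic factor contributes a further $O(\varepsilon)$. Applying these bounds to $H^{\otimes r}$ proves (i).

For (ii), symmetrize each component. Given the data, the symmetrized process is sub-Gaussian with scale $SA$, and its increments have scale $SA\min(2,L|z-z'|)$. Here $S=Cn^{-1}(\sum_iw_i^2)^{1/2}$. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) gives a conditional expected supremum of $O(SA\sqrt{\log L})$. Finally, $ES\lesssim\varepsilon$. ∎

**Lemma B.10.** *Let $\|g\|_{C^k(D)}\le2M$. For fixed $|z|<1$, we have $|(\kappa_\tau*g)(z)-g(z)|\le C_z\tau^{-k}$. For large $\tau$,*
$$\sup_D|g|\lesssim\sup_D|\kappa_\tau*g|+\tau^{-k}.$$

*Proof.* The kernel $\kappa_1$ is a Schwartz function and reproduces polynomials. Subtracting the Taylor polynomial of degree $k-1$ at $z$ proves the first claim.

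Put $B=\sup_D|g|+\tau^{-k}$. Interpolation gives $\sup_D|\nabla^sg|\lesssim\tau^sB$ for $s\le k$. Let $L\ge1$ and $|y|\le1-L/\tau$, and let $P$ be the Taylor polynomial at $y$. Then $|g(z)-P(z)|\lesssim|z-y|^k$ on $D$, and $|P(z)|\lesssim B(1+\tau|z-y|)^k$ outside $D$. Hence
$$|(\kappa_\tau*g)(y)-g(y)|\le C\tau^{-k}+CB/L,$$
with $C$ independent of $L$. For a point of $D$ closer to the boundary, take the $k$th finite difference along the inward radius with step $L/\tau$. This gives
$$\sup_D|g|\le2^k\sup_{|y|\le1-L/\tau}|g(y)|+C(L/\tau)^k.$$
Combine the two bounds, and fix $L$ so large that $2^kC/L\le1/2$. ∎

## Appendix C: Proofs

### C.1 Proof of Proposition 4.2

In each construction, $f_\pm$ are smooth on $D$ and equal $|D|^{-1}$ for $|y|\ge3/4$. Let $\bar F_t$ be the inverse of (5). It is smooth on $(-1,1)$ and equals $F_\circ$ for $|u|\ge3/4$. Since $Q_f(-\theta,s)=-Q_f(\theta,1-s)$, the difference $\bar F_t-F_\circ$ is odd. By Lemma B.1,
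$$m_t=|D|^{-1}1_D+\mathcal I(\bar F_t-F_\circ)\tag{23}$$
is radial, is supported in $D$, has integral one, and has slice distribution function $\bar F_t$. It belongs to $\mathcal F$ once the second term is small in $C^k$.

**The case $2k\ge p$.** Fix a smooth radial $g$ supported in $\{|y|\le3/4\}$, with $\int g=0$ and $g(0)=1$. Put $f_\pm=|D|^{-1}1_D\pm\beta g$. Smooth dependence of inverses on parameters gives
$$\bar F_t=F_\circ+t\beta F_g+O(\beta^2),\qquad|t|\le1,$$
and the error bound also holds for derivatives in $(u,t)$. For small fixed $\beta>0$, all the densities belong to $\mathcal F$, and $\partial_tm_t(0)=\beta+O(\beta^2)\ge\beta/2$. This proves the claim.

**The case $2k<p$.** Take $f_*$ from (10), and let $\bar F_*$ be the inverse of $\int Q_{f_*}(\theta,\cdot)\,d\theta$. Define $m_*$ from $\bar F_*$ as in (23). Both $f_*$ and $m_*$ are within $O(\alpha)$ of the uniform density in $C^k(D)$. Fix $\alpha$ so small that Lemma B.3 applies and both densities satisfy the bounds in (F1) strictly.

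Let $\lambda=\varepsilon^{-2/(p-1)}$, take $g$ from Lemma B.4, and set
$$f_\pm=f_*\pm\beta g.$$
These densities belong to $\mathcal F$ for small fixed $\beta>0$.

**Step 1: expansion of the target.** By (11), $F_g=O_\lambda(A)$ with $A=\lambda^{\gamma-p+1/8}$. Note that $A\lambda\to0$ and $A^2\lambda=\lambda^{-2k-p+1/4}$. Lemma B.2 on $[-7/8,7/8]$ gives
$$Q_{f_\pm}=Q_{f_*}\mp\beta\,(F_g/\rho_{f_*})\circ Q_{f_*}+O_\lambda(A^2\lambda).$$
Average as in (5), and apply Lemma B.2 again to invert the result. We obtain
$$\bar F_t=\bar F_*+t\beta L+R_t,\qquad L(u)=\int F_g(\theta,T(\theta,u))\,T'(\theta,u)\,d\theta,\tag{24}$$
where $T(\theta,u)=Q_{f_*}(\theta,\bar F_*(u))$ and $R_t=O_\lambda(A^2\lambda)$. The functions $L$ and $R_t$ are odd and supported in $[-3/4,3/4]$. By Lemma B.1 and $k\ge2$,
$$\|\mathcal IR_t\|_{C^k}\lesssim\lambda^{5/4-k}=o(1),\qquad|\mathcal IR_t(0)|\lesssim\lambda^{5/4-2k}=o(\lambda^{-k}).\tag{25}$$

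**Step 2: focusing.** The map $T(\theta,\cdot)$ is the identity near $\pm1$, and we extend it by the identity to $\mathbb R$. It does not depend on $n$, and $T'\asymp1$. Since $\bar F_*(0)=1/2$, we have $T(\theta,0)=h(\theta)$. By (11), up to an error that is $O(\lambda^{-B})$ in $H^s$ for all $B$ and $s$,
$$L=\sum_{\nu\in\mathcal N}\nu^{\gamma-p}L_\nu(\nu\,\cdot),\qquad L_\nu(u)=\int b(\theta)\,\varphi\big(\nu\{T(\theta,u/\nu)-T(\theta,0)\}\big)\,T'(\theta,u/\nu)\,d\theta.$$
Each $L_\nu$ is odd. By dominated convergence, as $\nu\to\infty$ it converges in every $H^s$ to
$$L_\infty(u)=\int b(\theta)\,\varphi(T'(\theta,0)u)\,T'(\theta,0)\,d\theta.$$
The scaling identity in Lemma B.1 gives
$$c_*:=\mathcal IL_\infty(0)=\mathcal I\varphi(0)\int b(\theta)T'(\theta,0)^{p+1}\,d\theta>0.$$
The same lemma then yields
$$\|\mathcal IL\|_{C^k}\lesssim\sum_{\nu\in\mathcal N}\nu^{\gamma+k}\lesssim\lambda^{(p-1)/2}=\varepsilon^{-1},\qquad\mathcal IL(0)=\{c_*+o(1)\}\sum_{\nu\in\mathcal N}\nu^\gamma.\tag{26}$$

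**Step 3: conclusion.** For $|t|\le\varepsilon$, (24)–(26) give $\|m_t-m_*\|_{C^k(D)}\le C\beta+o(1)$. Hence $m_t\in\mathcal F$ if $\beta$ is small and $n$ is large. Furthermore,
$$m_{c_0\varepsilon}(0)-m_0(0)=c_0\beta\{c_*+o(1)\}\,\varepsilon\sum_{\nu\in\mathcal N}\nu^\gamma+o(\lambda^{-k}).$$
If $\gamma>0$, then $\varepsilon\sum_\nu\nu^\gamma=\lambda^{-k}=r_n$. If $\gamma=0$, then $\varepsilon|\mathcal N|\asymp\varepsilon\log n=r_n$ and $\lambda^{-k}=\varepsilon$. ∎

### C.2 Proof of Theorem 4.1

Given $X$, draw a sign $\sigma\in\{-1,1\}$ with mean $t(X)$, and let $f$ be an independent uniform rotation of $f_\sigma$. Under the null hypothesis take $t\equiv0$.

Under the global alternative take $t\equiv c_0\varepsilon$. Under the local alternative take
$$t(x')=c_0\varepsilon\,\omega((x'-x)/h_n),$$
where $\omega$ is smooth, even and supported in $[-1,1]$, with $0\le\omega\le\omega(0)=1$. Since $\varepsilon=h_n^2$, condition (R2) holds with $\dot\pi=0$ when $c_0$ is small.

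In both models $\int Q_f\,d\pi=\bar Q_{t(x)}$. By Proposition 4.2, both hypotheses belong to $\mathcal P$, and their values of $m(0)$ differ by at least $2cr_n$ for some $c>0$.

Even if the signs and rotations are revealed, the Kullback–Leibler divergence of the alternative from the null is at most $nE\,t(X)^2\le Cc_0^2$. For small $c_0$, Pinsker's inequality shows that the probabilities of any event under the two hypotheses differ by at most $1/2$. The two events on which $t_n$ lies within distance less than $cr_n$ of the respective targets are disjoint. One of them therefore has probability at most $3/4$ under its own hypothesis. ∎

### C.3 Proof of Theorem 5.1

By (A1), and because $\Delta$ has mass zero,
$$Q_n(\theta,F_m(\theta,u))=u+U_n(\theta,u),\qquad U_n=\int U_f\,\Delta(df).$$
Substitute $s=F_m(\theta,u)$ in (3) and expand $\Psi_\tau$ to order $J=2p+2$. By (2), uniformly in $z\in D$,
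$$m_n(z)-(\kappa_\tau*m)(z)=\sum_{j=1}^{J-1}\frac1{j!}\int H_j(z,\cdot)\,d\Delta^{\otimes j}+O\Big(\tau^{p+J}\iint U_n^J\rho_m\,du\,d\theta\Big),\tag{27}$$
where
$$H_j(z,f_1,\dots,f_j)=\iint\Psi_\tau^{(j)}(u-\langle z,\theta\rangle)\,U_{f_1}\cdots U_{f_j}\,\rho_m\,du\,d\theta.$$
We work on the event $\mathcal E$ of Lemma B.9.

**Step 1: nonlinear terms.** By Lemma B.9(i) and (6), the expected remainder in (27) is
$$O(\tau^{p+J}\varepsilon^J)=O(\varepsilon^{(J-p)/2})=O(\varepsilon).$$
For $2\le j<J$, (7) and Proposition B.8(i) give $\|H_j\|_\infty\lesssim\tau^{j-1+\gamma_+}\log\tau$. At each $z$, the $j$th term therefore has $L^r$ norm at most
$$C_r\,\varepsilon\tau^{\gamma_+}(\varepsilon\tau)^{j-1}\log\tau\lesssim\tau^{-k}\varepsilon^{1/2}\log\tau.$$
Since $\|\Delta\|=O_p(1)$, this term is Lipschitz in $z$ with constant $O_p(\tau^{p+j+1})$. Take a grid of mesh $\tau^{-(p+j+k+1)}$, whose size is polynomial in $1/\varepsilon$. A union bound with $r$ large shows that the term is $O_p(\tau^{-k})$ uniformly on $D$. Thus all terms of (27) other than $j=1$ are $O_p(r_n)$ uniformly on $D$.

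**Step 2: the linear term when $\gamma\ge0$.** For fixed $|z|<1$, Proposition B.8(ii) gives
$$\|H_1(z,\cdot)\|_\infty\le C_z\sum_{\nu=1,2,4,\dots,\tau}\nu^\gamma\le C_z'\,r_n/\varepsilon.$$
By Lemma B.9(i), the linear term at $z$ is $O_p(r_n)$. Uniformly in $z$, Proposition B.8(i) gives $|H_1|\lesssim(r_n/\varepsilon)\log n$, and $H_1$ has Lipschitz constant $O(\tau^{p+2})$. By Lemma B.9(ii), the supremum of the linear term is $O_p\{r_n(\log n)^{3/2}\}$.

**Step 3: the linear term when $\gamma<0$.** We have
$$V_0'=(p+2)(1-u^2)^{(p+1)/2}-(p+1)(1-u^2)^{(p-1)/2}.$$
By (14), $V_0'=\rho_{g_0}$ for a linear combination $g_0$ of $1_D$ and $(1-|y|^2)1_D$. Integration by parts, (2) and (7) give
$$
\begin{aligned}
H_1(z,f)={}&-c_f(z)(\kappa_\tau*g_0)(z)+\iint\Psi_1'(u-\langle z,\theta\rangle)\{U_f\rho_m-c_f(z)V_0\}\,du\,d\theta\\
&+\sum_{\nu=2,4,\dots,\tau}I_\nu^1[U_f\rho_m-c_f(z)V_0](z).
\end{aligned}
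$$
The factor $\kappa_\tau*g_0$ is deterministic and bounded. Both $c_f$ and the second term are uniformly bounded and Lipschitz in $z$. By Proposition B.8(iii), the $\nu$th summand is $O(\nu^{-\iota})$, and its Lipschitz constant is $O(\nu^{p+2})$. Applying Lemma B.9(ii) term by term gives
$$E\Big[1_{\mathcal E}\sup_{z\in D}\Big|\int H_1(z,f)\,\Delta(df)\Big|\Big]\lesssim\varepsilon\Big(1+\sum_{\nu=2,4,\dots}\nu^{-\iota}\sqrt{\log\nu}\Big)\lesssim\varepsilon.$$

**Step 4: bias and boundary correction.** The first part of Lemma B.10 and (6) now prove (i). By the definition of $\tilde m_n$,
$$\sup_D|\kappa_\tau*(\tilde m_n-m)|\le2\sup_D|m_n-\kappa_\tau*m|+\varepsilon.$$
Applying the second part of Lemma B.10 to $\tilde m_n-m$ proves (ii) and (iii). ∎

### C.4 Proof of Corollary 5.2

The draws can be simulated from the fully observed densities, so the lower bound persists.

For the upper bound, the $L^1$ distance between two quantile functions equals that between their distribution functions. For the empirical and true slices of $f_i$, its conditional expectation is at most $n_i^{-1/2}\le n^{-2}$. Also, $\|\Psi_\tau'\|_\infty\lesssim\tau^{p+1}$ and $n^{-1}\sum_i|s_i|=O_p(1)$. Using empirical quantiles therefore changes $m_n$ by $O_p(\tau^{p+1}n^{-2})$, uniformly on $D$.

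Since $k\ge2$, we have $p+k+1\le4\max\{k,(p-1)/2\}$. Hence $\tau^{p+k+1}\lesssim\varepsilon^{-4}\le n^2$, and the change is $O_p(\tau^{-k})=O_p(r_n)$. Step 4 of the preceding proof then applies unchanged. ∎
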